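# BEYOND FIXED ALPHABETS: HOW MUCH LOSS HIDDEN SWITCHING CAN FORCE UNDER A PRESCRIBED STATIONARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that hidden switching among Markov kernels with a common stationary distribution $\pi$ leaves every predictor with a strictly positive residual loss. We determine, up to constant factors, how large this loss can be for first-order chains. Sort the states by decreasing probability and let $\Phi(T)=\sum_i\log\binom{T\pi_i+i}{i}$, with linear interpolation between integers. For $K$ kernels and switching probability $p\le1/2$, the largest long-run residual loss has order $p\min\{\log(K/p),\Phi_K(1/p)\}$, where $\Phi_K$ is an explicit truncation of $\Phi$. Without switching, the minimax cumulative risk has order $\Phi(T)$. Both statements need only that $\pi_1$ is bounded away from 1, and their constants do not depend on the number of states. If $\pi_1+\pi_2$ is bounded away from 1, the minimax risk at step $T$ has order $\Phi(T)/T$. The cumulative rate is attained by replacing the pseudo-count of Laplacian smoothing with $\min\{1,i^2/j^2\}$ for the transition $i\to j$. This rule reads only the current row of counts. For a Zipf law with exponent $\alpha>1$ on $T$ states, its cumulative risk is $O(T^{2/(\alpha+1)})$, while Laplacian smoothing with a fixed pseudo-count has worst-case risk $\Omega(T)$. We also prove, for all sufficiently long horizons, that paper's conjecture that position cannot replace cross-row counts when there are three or more states.

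## 1 INTRODUCTION

Markov chains are a standard test of in-context learning, because trained models can be compared with optimal predictors (Edelman et al., 2024). Bondaschi et al. (2026) showed that one Mamba layer represents Laplacian smoothing. Anonymous (2027), called the source paper below, adds a known stationary distribution and hidden switches among kernels that preserve it. It proves that the constraint makes Laplacian smoothing suboptimal, that the Bayes predictor must combine counts across rows, and that hidden switching creates a loss which no predictor removes.

The sizes of these effects remain open when the alphabet is large. The suboptimality and the statistical limit are stated as strict inequalities. The expansion $\frac{n-1}{2}\log T+O(1)$ of the estimation gap fixes the number of states $n$, the stationary distribution and the kernel. It therefore does not describe long-tailed distributions, under which some states are visited often and most are hardly seen.

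We give upper and lower bounds for each prescribed stationary distribution, at every horizon and alphabet size. They follow one principle: the $i$-th most probable state costs as much as a memoryless source on about $i$ letters observed $T\pi_i$ times. Our results are the following.

- **A within-row predictor and a matching lower bound (Section 3, Theorems 1 and 2).** Rank smoothing has cumulative risk at most $5\Phi(T)$. If $\pi_1$ is bounded away from 1, no predictor improves on this worst-case order. If $\pi_1+\pi_2$ is bounded away from 1, the minimax risk at step $T$ has order $\Phi(T)/T$.
- **The value of cross-row readouts (Section 4, Propositions 2 and 3).** On Zipf laws, fixed pseudo-counts can cost a power of $T$, whereas cross-row readouts improve the worst-case cumulative risk by only a constant factor. They do lower the Bayes loss strictly: Conjecture 1 of the source paper holds for all sufficiently long horizons.
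- **The largest statistical limit (Section 5, Theorem 3 and Corollary 1).** If $\pi_1$ is bounded away from 1, we find the order of the largest residual loss for every number of strategies and every switching probability up to $1/2$. For a Zipf law with exponent $\alpha>1$ on enough states, it is $\min\{p\log(K/p),\,p^{(\alpha-1)/(\alpha+1)}\}$.

**Related work.** Han, Jana and Wu (2023) proved that the minimax risk at step $T$ has order $(n^2/T)\log(T/n^2)$ for $3\le n\le\sqrt T/C$. Tatwawadi et al. (2018) treated the cumulative risk. Both take the worst case over stationary distributions. Chen and Ma (2026) reveal the stationary distribution to the learner, but also take the worst case over it, and they predict from an independent query state. Theorem 2 gives the rate for each distribution separately and recovers the rate of Han et al.

Our proof adapts two devices of Han et al.: averaging over suffixes, and placing a hard chain behind a slowly crossed boundary. At a single scale, our division of the kernel into tiles is close to the construction for uniform margins in Section 4.3 of Chen and Ma. Here all scales of a nonuniform distribution must be realized in one chain.

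For memoryless sources, the redundancy of envelope classes is well understood, and has order $T^{1/\alpha}$ for power laws (Boucheron et al., 2009; Acharya et al., 2014). Nonuniform pseudo-counts are classical (MacKay & Peto, 1995). For a fixed model, the logarithmic cost of a rare change is known from coding and filtering (Merhav, 1993; Peres & Quas, 2011). Theorem 3 is uniform in the alphabet, the number of strategies and the switching rate.

## 2 PROBLEM SETUP

### 2.1 Kernels and prediction risk

**State process.** The states are $1,\dots,n$, labeled so that $\pi_1\ge\dots\ge\pi_n>0$. Let $\mathcal C(\pi)$ be the set of stochastic matrices $P$ with $\pi P=\pi$. Every chain starts from $X_1\sim\pi$. The minimax and switching lower bounds each use one of the following assumptions, for some $\varepsilon>0$.

- (B1) $\pi_1\le1-\varepsilon$.
- (B2) $\pi_1+\pi_2\le1-\varepsilon$.

**Risk.** The risk of a predictor $f$ at step $t$ and its cumulative risk are
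$$r_t(f,P)=\mathbb E_P\,D_{\rm KL}\big(P(X_t,\cdot)\,\|\,f_t(\cdot\mid X_1^t)\big),\qquad R_T(f,P)=\sum_{t\le T}r_t(f,P).$$
The minimax values are $r_T^*=\inf_f\sup_P r_T(f,P)$ and $R_T^*=\inf_f\sup_P R_T(f,P)$. The suprema run over $\mathcal C(\pi)$, and $f$ may depend on $\pi$ and $T$. We write $n_{ij}$ for the number of transitions $i\to j$ seen so far. Laplacian smoothing is $f_\beta(j\mid i)\propto n_{ij}+\beta$.

### 2.2 Hidden switching

Let $P^{(1)},\dots,P^{(K)}\in\mathcal C(\pi)$ be irreducible kernels, called strategies, with repetitions allowed. Let $(Z_t)$ be a stationary Markov chain on $\{1,\dots,K\}$, independent of $X_1$, with a strictly positive transition matrix $A$. Put $p=\mathbb P(Z_{t+1}\ne Z_t)$. The state $X_{t+1}$ is drawn from $P^{(Z_{t+1})}(X_t,\cdot)$.

Given the whole sequence $Z$, each $X_t$ has law $\pi$, so $(Z_t,X_t)$ is stationary. The optimal filter knows the strategies and $A$. Its loss exceeds that of an oracle who sees $Z_{t+1}$ by
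$$\delta_t=H(X_{t+1}\mid X_1^t)-H(X_{t+1}\mid X_t,Z_{t+1}).$$
By stationarity, $\delta_t$ decreases to a limit $\delta$. The residual loss of the source paper is the average of $\delta_1,\dots,\delta_T$, so it is at least $\delta$ and tends to $\delta$. We define $\Delta(\pi,K,p)$ as the supremum of $\delta$ over all such strategies and all such $A$ with switching probability $p$.

### 2.3 The complexity of a stationary distribution

For $K\in\{2,3,\dots,\infty\}$ and real $x,T\ge0$, let
$$\varphi_{i,K}(x)=\int_0^x\log\min\Big\{K,\,1+\frac{i}{\lceil y\rceil}\Big\}\,dy,\qquad \Phi_K(T)=\sum_{i=1}^n\varphi_{i,K}(T\pi_i).$$
We omit the subscript $K=\infty$. For integer $x$, $\varphi_i(x)=\log\binom{x+i}{i}$. Note that $\Phi_K=\Phi$ when $K>n$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript on a constant or on $\asymp$ lists its only dependencies.

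## 3 ESTIMATION UNDER A PRESCRIBED STATIONARY DISTRIBUTION

### 3.1 Rank smoothing

At state $i$, **rank smoothing** predicts
$$f_{\rm rank}(j\mid i)=\frac{n_{ij}+\beta_{ij}}{\sum_l(n_{il}+\beta_{il})},\qquad\beta_{ij}=\min\{1,\,i^2/j^2\}.$$

**Theorem 1** (Risk of rank smoothing)**.**

*(i) Run rank smoothing on any finite list of pairs $(i_s,j_s)$, predicting $j_s$ from $i_s$ and the earlier pairs. Let $a_i$ and $b_j$ be the final row and column sums of the counts. For every stochastic matrix $P$,*
$$\sum_s\log\frac{P(i_s,j_s)}{f_{\rm rank}(j_s\mid i_s)}\le2\sum_i\varphi_i(a_i)+3\sum_j\varphi_j(b_j).$$

*(ii) For every $\pi$, $P\in\mathcal C(\pi)$ and $T\ge1$, we have $R_T(f_{\rm rank},P)\le5\Phi(T)$.*

**Remark.** The rule uses the count state of Bondaschi et al., selects one row, adds a bias and normalizes. It needs the order of the states, but neither the values of $\pi$ nor the horizon. The proof, in Appendix A.1, charges each transition to the less probable of its two states.

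### 3.2 Matching lower bound

**Theorem 2** (Minimax risk for each stationary distribution)**.** *For every $T\ge1$:*

*(i) under (B1), $\;c_\varepsilon\Phi(T)\le R_T^*\le5\Phi(T)$;*

*(ii) under (B2), $\;c_\varepsilon\Phi(T)/T\le r_T^*\le5\Phi(T)/T$.*

**Remark.** Part (ii) fails under (B1) alone. For $\pi=(1/2,1/2)$ the changes of state are independent coin flips, so $r_T^*=O(1/T)$ although $\Phi(T)\asymp\log(1+T)$. Appendices A.2 and A.3 contain the proof.

**Proposition 1** (Three tail shapes)**.** *The following hold for $T\ge2$, uniformly in $K$ and $n$.*

| Stationary distribution | Range | Order of $\Phi_K(T)$ |
|---|---|---|
| uniform | $n^2\le T$ | $n^2\log(1+T/n^2)$ |
| $\pi_i\propto2^{-i}$ | $n\ge\log_2T$ | $\log^3T$ |
| $\pi_i\propto i^{-\alpha}$, $\alpha>1$ | $n\ge T^{1/(\alpha+1)}$ | $T^{2/(\alpha+1)}$, with constants depending on $\alpha$ |

**Remark.** The first line gives the rate of Han et al. In the last line, the cost is of the order of the number of transitions among the $T^{1/(\alpha+1)}$ most probable states. The calculations are in Appendix A.4.

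## 4 THE VALUE OF CROSS-ROW READOUTS

By Theorems 1 and 2(i), under (B1) no readout improves the worst-case cumulative risk of rank smoothing by more than a constant factor. Laplacian smoothing can be much further from optimal.

**Proposition 2** (Polynomial suboptimality of Laplacian smoothing)**.** *Fix $\alpha>1$ and $\beta>0$. Let $\pi_i\propto i^{-\alpha}$ with $n_0(\alpha)\le n\le T$, and let every row of $P$ equal $\pi$. Then*
$$R_T(f_\beta,P)\ge c_{\alpha,\beta}\,n\min\{n,(T/n)^{1/\alpha}\}.$$

**Remark.** For $n\asymp T^\gamma$ with $1/(\alpha+1)<\gamma\le1$, this exceeds the minimax rate by a power of $T$. See Appendix A.4.

Cross-row counts still matter for exact optimality. Given a prior on $\mathcal C(\pi)$, let $f^*$ be the Bayes predictor and $\mathcal L$ the expected log loss averaged over $T$ steps. Let $f_{\mathcal F_2}$ be the best predictor that sees only the position, the current state and the counts of its row.

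**Proposition 3** (Position does not replace the other rows)**.** *Let $n\ge3$, and let the prior have a positive density on the relative interior of $\mathcal C(\pi)$. There is a $T_0$, depending on the prior, such that $\mathcal L(f_{\mathcal F_2})>\mathcal L(f^*)$ for all $T\ge T_0$.*

**Remark.** This is Conjecture 1 of the source paper with a restriction on the horizon added. Some restriction is necessary, because the two predictors agree at $T=1$. Appendix A.5 gives the argument.

## 5 THE LARGEST STATISTICAL LIMIT UNDER HIDDEN SWITCHING

**Theorem 3** (Largest residual loss)**.** *Under (B1), for every finite $K\ge2$ and $0<p\le1/2$,*
$$c_\varepsilon\,p\min\Big\{\log\frac Kp,\ \Phi_K(1/p)\Big\}\ \le\ \Delta(\pi,K,p)\ \le\ C\,p\min\Big\{\log\frac Kp,\ \Phi_K(1/p)\Big\}.$$
*The upper bound does not need (B1). The lower bound already holds when each switch moves to a uniformly chosen other strategy.*

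**Remark.** The first term is the information needed to describe a switch. The second is the information that a chain with stationary distribution $\pi$ can reveal between switches. The truncation at $K$ appears because one transition reveals at most $\log K$ about the strategy, however rare its states are. The two bounds are proved in Appendices A.6 and A.7.

**Corollary 1** (Identification and estimation have the same ceiling)**.** *Let $0<p\le1/2$.*

*(i) Under (B2), $\;\sup_K\Delta(\pi,K,p)\asymp_\varepsilon r^*_{\lceil1/p\rceil}$.*

*(ii) If $\pi_i\propto i^{-\alpha}$ with $\alpha>1$ and $n\ge p^{-1/(\alpha+1)}$, then for every $K\ge2$,*
$$\Delta(\pi,K,p)\asymp_\alpha\min\big\{p\log(K/p),\ p^{(\alpha-1)/(\alpha+1)}\big\}.$$

**Remark.** The source paper treats identification and estimation as separate sources of loss. By part (i), the worst identification problem costs the same, up to constants, as estimating one unknown kernel from a single dwell interval. On a fixed alphabet, the number of strategies affects only the constant in front of $p\log(1/p)$. In part (ii), additional strategies keep helping until $\log K$ has order $p^{-2/(\alpha+1)}$.

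## 6 CONCLUSION

When the stationary distribution is not concentrated on one or two states, the quantities $\Phi_K$ determine the orders of the minimax estimation risk and of the largest loss that hidden switching can force. A within-row readout attains the cumulative estimation rate once its pseudo-counts depend on the ranks of both states.

**Limitations.** The bounds match up to constants, which we have not optimized. They concern first-order chains with no restriction on the allowed transitions. Theorem 2 is a worst-case statement and does not give the Bayes risk under a particular Dirichlet prior. We make no claim about what training finds.

## A PROOFS

### A.0 Preliminary lemmas

**Lemma A.0.1** (Properties of $\varphi$)**.** *The function $\varphi_{i,K}(x)$ is nondecreasing in $i$, $K$ and $x$, and concave in $x$. For $a,b\ge1$,*
$$\varphi_{ai,K}(bx)\le ab\,\varphi_{i,K}(x),\tag{1}$$
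$$(\log2)\,i\log(1+x/i)\le\varphi_{i,K}(x)\le i\log(1+x/i)+x\log(1+i/x).\tag{2}$$
*Moreover, $\Phi_K(T)\ge(\log2)\log(1+T)$.*

*Proof.* The integrand is nonnegative and nonincreasing in $y$. As a function of $i\ge0$, it is nondecreasing, concave and zero at $0$. This gives the first claims and (1). The integrand lies between $(\log2)\,i/(i+y)$ and $\log(1+i/y)$, and integrating gives (2). For the last claim, use $i\log(1+x/i)\ge\log(1+x)$ and $\prod_i(1+T\pi_i)\ge1+T$. □

**Lemma A.0.2** (Coins)**.**

*(a) Let $u$ be uniform on $[0,1]$ and $\kappa\in(0,1]$. The mutual information between $u$ and $N$ conditionally independent Bernoulli$(\kappa u)$ variables is at least $c_\kappa\log(1+N)$.*

*(b) A binomial variable $B$ with mean $\lambda\ge1$ satisfies*
$$\mathbb P(B\ge\lambda/2)\ge\tfrac18,\qquad\mathbb E\log(1+B)\ge\tfrac1{16}\log(1+\lambda),\qquad\|\log(1+B)\|_2\le4\log(1+\lambda).$$

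*Proof.* (a) Let $N\ge1$. The sample mean divided by $\kappa$ estimates $u$ with mean squared error at most $1/(\kappa N)$. Gaussians maximize entropy at a given variance, so the information is at least $\frac12\log\frac{\kappa N}{18}$. It is also at least its positive value at $N=1$. The two bounds together give the claim.

(b) We have $\mathbb EB^2\le2\lambda^2$. The Paley–Zygmund inequality gives the first bound, which implies the second. The third follows from $\log(1+B)\le\log(1+\lambda)+B/\lambda$. □

We also use a standard fact. If the kernel depends on a random parameter $\theta$, the smallest average of $r_t$ over predictors is $I(\theta;X_{t+1}\mid X_1^t)$. Since $X_1$ is independent of $\theta$,
$$r_T^*\ge I(\theta;X_{T+1}\mid X_1^T),\qquad R_T^*\ge I(\theta;X_1^{T+1}).\tag{3}$$

### A.1 Proof of Theorem 1

(i) Write $(z)_m=z(z+1)\cdots(z+m-1)$, and let $n_{ij}$ be the final counts. The total pseudo-count of row $i$ is
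$$B_i=\sum_j\beta_{ij}\le i+i^2\sum_{j>i}j^{-2}\le2i.$$
The predictions made in row $i$ multiply to $\prod_j(\beta_{ij})_{n_{ij}}/(B_i)_{a_i}$. A multinomial probability is at most 1, so $\prod_jP_{ij}^{n_{ij}}\le\prod_jn_{ij}!/a_i!$. The likelihood ratio is therefore at most
$$\prod_i\frac{(B_i)_{a_i}}{a_i!}\ \cdot\ \prod_{i,j}\frac{n_{ij}!}{(\beta_{ij})_{n_{ij}}}.$$

*First product.* Its $i$-th factor is at most
$$\prod_{y=1}^{a_i}(1+2i/y)\le\prod_{y=1}^{a_i}(1+i/y)^2=e^{2\varphi_i(a_i)}.$$

*Second product.* A factor equals 1 unless $i<j$ and $n_{ij}\ge1$. In that case it is at most $n_{ij}(j/i)^2$, because $(\beta)_m\ge\beta\,(m-1)!$.

Fix a column $j$, and let $i_1<\dots<i_s$ be the rows of these factors. Then $s\le b_j$ and $i_y\ge y$, so
$$\prod_{y=1}^s\frac j{i_y}\le\prod_{y=1}^{b_j}\Big(1+\frac jy\Big)=e^{\varphi_j(b_j)}.$$
Also $\prod_yn_{i_yj}\le\prod_{i\le j}(1+n_{ij})$. The right side counts the integer vectors $v$ of length $j$ with $0\le v_i\le n_{ij}$. Each has sum at most $b_j$, so there are at most $\binom{b_j+j}{j}$ of them. Column $j$ thus contributes at most $e^{3\varphi_j(b_j)}$.

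(ii) Apply (i) to the pairs $(X_t,X_{t+1})$, $t\le T$. Stationarity gives $\mathbb Ea_i=\mathbb Eb_i=T\pi_i$, and Jensen's inequality finishes the proof. □

### A.2 Hard families of kernels

Split the states by rank:
$$V_1=\{1,4,7,\dots\},\qquad V_2=\{2,5,8,\dots\},\qquad V_3=\{3,6,9,\dots\},\qquad W=V_2\cup V_3.$$
Since $\pi$ is sorted, $\pi(V_a)\ge\frac13\sum_{i\ge a}\pi_i$. Hence $\pi(V_1)\ge1/3$. Assumption (B1) gives $\pi(V_2)\ge\varepsilon/3$, and (B2) gives $\pi(V_2)\ge\pi(V_3)\ge\varepsilon/3$.

**Lemma A.2.1** (Embedding)**.** *Let $Q_\theta$ be a random kernel on $W$ that preserves $\pi(\cdot\mid W)$. Let $Y$ be its chain started from that law, and put $J=I(\theta;Y_1^{T+1})$. There are irreducible kernels $P_\theta\in\mathcal C(\pi)$ whose chain satisfies*
$$I(\theta;X_1^{T+1})\ge\frac{\pi(W)}eJ,\qquad I(\theta;X_{T+1}\mid X_1^T)\ge\frac{\pi(W)}{3eT}J.$$

*Proof.* Put $\eta=1/(T+1)$ and
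$$P_\theta(i,j)=\begin{cases}(1-\eta\pi(V_1))\,Q_\theta(i,j),&i,j\in W,\\(1-\eta\pi(W))\,\mathbf 1\{i=j\},&i,j\in V_1,\\ \eta\pi_j,&\text{otherwise.}\end{cases}$$
This matrix is stochastic and preserves $\pi$. It is irreducible because every move between $V_1$ and $W$ has positive probability.

The law of the pattern $\xi=(\mathbf 1\{X_t\in W\})_{t\le T+1}$ does not depend on $\theta$. Given $\xi$, a run in $W$ is a stationary $Q_\theta$-chain, and the states visited in $V_1$ are independent of $\theta$ and of that run. The all-ones pattern has probability at least $\pi(W)(1-\eta)^T\ge\pi(W)/e$, which proves the first bound.

The chain rule gives $I(\theta;X_{T+1}\mid X_1^T)\ge I(\theta;X_{T+1}\mid X_1^T,\xi)$. For $1\le s\le T$, consider the pattern of $T-s$ zeros followed by $s+1$ ones. If $s<T$, its probability is at least
$$\pi(V_1)\,\eta\pi(W)\,(1-\eta)^{T-1}\ge\frac{\pi(W)}{3eT}.$$
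The last bound also holds for $s=T$. Given this pattern, the conditional information equals $I(\theta;Y_{s+1}\mid Y_1^s)$. These terms sum to $J$. □

**Lemma A.2.2** (One parameter)**.** *Let $S_1,S_2$ be disjoint sets, each of mass at least $\kappa=\varepsilon/3$. There is a random kernel on $S_1\cup S_2$, preserving $\pi(\cdot\mid S_1\cup S_2)$, whose stationary chain satisfies $I(\theta;Y_1^{T+1})\ge c_\varepsilon\log(1+T)$.*

*Proof.* Let $\theta$ be uniform on $[0,1]$. From any state, move to a state $j$ of the other set with probability $\kappa\theta\pi_j/(\pi(S_1)\pi(S_2))$, and otherwise stay. This kernel is reversible with respect to $\pi$. It leaves $S_a$ with probability $\kappa\theta/\pi(S_a)\le1$.

Mark each departure from $S_a$ independently with probability $\pi(S_a)$. Given $\theta$, the indicators of a mark at the $T$ steps are independent Bernoulli$(\kappa\theta)$ variables. Apply data processing and Lemma A.0.2(a). □

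**Lemma A.2.3** (All scales in one chain)**.** *Let $n\ge2$, $T\ge1$ and $2\le K\le\infty$. There is a family of kernels $Q_\theta$ on $W$, preserving $\pi(\cdot\mid W)$, whose stationary chains have the following properties.*

*(a) For some prior, $I(\theta;Y_1^{T+1})\ge c\,\Phi_K(T)-C\log(1+T)$.*

*(b) If $K<\infty$, there are $\theta_1,\dots,\theta_K$ such that, for $Z$ uniform and $\theta=\theta_Z$,*
$$I(Z;Y_1^{T+1})\ge c\min\{\log K,\Phi_K(T)\}-C\log(1+T).$$

*Proof.* Put $N=\max\{1,\lfloor(T-1)/3\rfloor\}$, so that $N\ge T/6$.

*Step 1 (blocks and tiles).* For each $m\in\{2,4,8,\dots\}$ with $12m\le n$, block $m$ consists of the $2m$ states $3j$ with $2m<j\le4m$. The blocks are disjoint subsets of $V_3$. Every state of block $m$ has mass at least $q_m=\pi_{12m}$. Put $x_m=Nq_m$.

Call $m$ states of the block entrances and the other $m$ exits. For a divisor $g$ of $m$ and $d=m/g$, label each half by $\{1,\dots,d\}\times\mathbb Z_g$. Each of the $d^2$ pairs $(a,b)\in\{1,\dots,d\}^2$ is a *tile* and carries a distribution $\nu_{ab}$ on $\mathbb Z_g$. There are two kinds of block.

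- **Dense, $x_m\ge m/4$.** Take $g=2$. Let $\nu_{ab}$ be Bernoulli$(u_{ab})$, with $u_{ab}$ uniform on $[0,1]$.
- **Sparse, $x_m<m/4$.** Put $G=\min\{K,m,\sqrt{m/x_m}\}\ge2$, and let $g$ be the largest power of two not exceeding $G$. Let $\nu_{ab}$ be the point mass at a uniformly chosen element of $\mathbb Z_g$.

The parameter $\theta$ lists all the $\nu_{ab}$, drawn independently over tiles and blocks.

*Step 2 (the kernel).* To *return* means to move to a state drawn from $\pi(\cdot\mid V_2)$. Define $Q_\theta$ as follows.

- From $V_2$, move to an exit $i$ of block $m$ with probability $(\pi_i-q_m)/\pi(V_2)$, and to any other $i\in V_3$ with probability $\pi_i/\pi(V_2)$. Otherwise return. This is possible because $\pi(V_3)\le\pi(V_2)$.
- From an entrance $i=(a,z)$ of block $m$, make a *passage* with probability $q_m/\pi_i$, and otherwise return. A passage draws $b$ uniformly, draws $\sigma\sim\nu_{ab}$, and moves to the exit $(b,z+\sigma)$ of the same block.
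- From every other state of $V_3$, return.

Weight each state $i\in W$ by $\pi_i$. Passages bring mass $\sum_{a,z}(q_m/d)\,\nu_{ab}(z'-z)=q_m$ to the exit $(b,z')$. Hence every $i\in V_3$ receives mass $\pi_i$. The remaining mass is $\pi(V_2)$, and it arrives in $V_2$ in proportion to $\pi$. So $Q_\theta$ preserves $\pi(\cdot\mid W)$ for every $\theta$.

*Step 3 (independent records).* All states of $V_2$ have the same row, so the excursions from $V_2$ are independent and identically distributed given $\theta$. Each takes at most three steps and contains at most one passage. It contains a passage with a specified tile $(a,b)$ of block $m$ and increment $\sigma$ with probability $(gq_m/d)\,\nu_{ab}(\sigma)/\pi(V_2)$.

Suppose $T\ge4$. The $N$-th visit to $V_2$ occurs by time $3N$, and $3N+2\le T+1$. The passages of the first $N$ excursions can therefore be read from $Y_1^{T+1}$. Keep each with probability $\pi(V_2)$, and record its tile and increment. Record a blank for every other excursion.

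If $T\le3$, use the first transition instead, and keep a passage with probability $\pi(W)$.

In both cases we obtain a list $D$ of $N$ conditionally independent records. Each shows a given tile of block $m$ with probability $gq_m/d$, whatever $\theta$ is, together with an increment drawn from that tile's distribution. The number $N_\tau$ of records of a tile $\tau$ is binomial with mean
$$\lambda_m=x_mg^2/m.$$
By data processing, it suffices to prove (a) and (b) with $D$ in place of $Y_1^{T+1}$.

*Step 4 (information in the records).* Let $\Psi=I(\theta;D)$. The tile labels are independent of $\theta$, and the tiles are independent given the labels. So $\Psi$ is a sum of contributions of individual tiles.

In a dense block, $\lambda_m=4x_m/m\ge1$. By Lemma A.0.2, each of the $m^2/4$ tiles contributes at least $c\log(1+\lambda_m)$. By (2),
$$\varphi_{m,K}(x_m)\le m\log(1+\lambda_m)+m\le3m\log(1+\lambda_m).$$

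In a sparse block, $\lambda_m\le1$. A tile contributes $\mathbb P(N_\tau\ge1)\log g\ge\frac12\lambda_m\log g$, so the block contributes at least $\frac12mx_m\log g$. The definition of $\varphi$, the bound (2) and $G\le g^2$ give
$$\varphi_{m,K}(x_m)\le x_m\log\min\{K,\ 1+m,\ e(1+m/x_m)\}\le4x_m\log G\le8x_m\log g.$$

Thus $\Psi\ge c\sum_mm\,\varphi_{m,K}(x_m)$. Every rank $i$ with $24\le i\le n$ lies in $[12m,24m)$ for one block $m$, and then (1) gives $\varphi_{i,K}(T\pi_i)\le144\,\varphi_{m,K}(x_m)$. The ranks below 24 contribute at most $C\log(1+T)$ to $\Phi_K(T)$. Therefore
$$\Psi\ge c\,\Phi_K(T)-C\log(1+T),\tag{4}$$
which proves (a).

*Step 5 (a second-moment bound).* Let $\ell=\log K<\infty$, and let $\iota=\log\frac{\mathbb P(D\mid\theta)}{\mathbb P(D)}$, so that $\mathbb E\iota=\Psi$. This variable is also a sum over tiles. A sparse tile contributes $\mathbf 1\{N_\tau\ge1\}\log g$. A dense tile with parameter $u$ and $s$ ones contributes
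$$\log\Big[(N_\tau+1)\binom{N_\tau}su^s(1-u)^{N_\tau-s}\Big]\le\log(1+N_\tau).$$
Hence $\iota_+\le U+U'$, where $U$ sums $\log(1+N_\tau)$ over dense tiles and $U'$ sums the sparse contributions.

Lemma A.0.2(b) and the triangle inequality give $\|U\|_2\le C\Psi$. The events $\{N_\tau\ge1\}$ are pairwise nonpositively correlated, because $(1-v-v')^N\le(1-v)^N(1-v')^N$ for tile probabilities $v,v'$. Since $g\le K$, it follows that $\operatorname{Var}U'\le\ell\,\mathbb EU'\le\ell\Psi$. Thus, for an absolute constant $C_1\ge2$,
$$\mathbb E\iota_+^2\le C_1\Psi(\Psi+\ell).$$

*Step 6 (selecting $K$ kernels).* We use random coding. Draw $\theta_1,\dots,\theta_K$ independently from the prior. The expected information between a uniform index and the records is
$$\mathbb E\log\frac{\mathbb P(D\mid\theta_1)}{K^{-1}\sum_l\mathbb P(D\mid\theta_l)},$$
where $D$ is generated from $\theta_1$. By Jensen's inequality over $\theta_2,\dots,\theta_K$, this is at least
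$$-\mathbb E\log(K^{-1}+e^{-\iota})\ge\mathbb E\min\{\iota_+,\ell\}-\mathbb E\iota_--\log2.$$
Since $\mathbb Ee^{-\iota}\le1$, we have $\mathbb E\iota_-\le1$.

For $y\ge0$ and $0\le s\le1$, we have $\min\{y,\ell\}\ge sy-s^2y^2/(4\ell)$. Taking $s=2\ell/(C_1(\Psi+\ell))$ and using Step 5,
$$\mathbb E\min\{\iota_+,\ell\}\ge\frac{s\Psi}2\ge\frac{\min\{\Psi,\ell\}}{2C_1}.$$
Some choice of $\theta_1,\dots,\theta_K$ therefore has information at least $c\min\{\Psi,\ell\}-2$. Together with (4), this proves (b). □

### A.3 Proof of Theorem 2

*Upper bounds.* Theorem 1 gives $R_T^*\le5\Phi(T)$. Following Han et al., given a predictor $f$, predict at step $T$ with
$$\frac1T\sum_{t\le T}f_t(\cdot\mid X_{T-t+1}^T).$$
By convexity and stationarity, its risk is at most $R_T(f,P)/T$. Hence $Tr_T^*\le R_T^*$.

*Lower bounds.* Assume (B1). Lemma A.2.3(a) with $K=\infty$, Lemma A.2.1 and (3) give
$$\Phi(T)\le C_\varepsilon\,Tr_T^*+C\log(1+T).\tag{5}$$
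Lemma A.2.2 for the sets $V_1,W$, together with (3), gives $R_T^*\ge c_\varepsilon\log(1+T)$. Combining this with (5) and $Tr_T^*\le R_T^*$ proves (i).

Under (B2), apply Lemma A.2.2 to $V_2,V_3$, and embed the resulting family by Lemma A.2.1. This gives $Tr_T^*\ge c_\varepsilon\log(1+T)$, and (5) proves (ii). □

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** We apply (2) in each case.

*Uniform law.* Every term is at most $n\log(1+T/n^2)+n$. Every term with $i\ge n/2$ is at least $cn\log(1+T/n^2)$.

*Geometric law.* Put $L=\log_2T\ge1$, so that $T\pi_i\asymp2^{L-i}$. Each term with $i\le L$ is $O(L^2)$. The remaining terms sum to at most $\sum_{i>L}T\pi_i\log(1+i)=O(L)$. For large $L$, each term with $L/4\le i\le L/2$ is at least $cL^2$. For bounded $L$, the first term suffices.

*Zipf law.* Put $m=T^{1/(\alpha+1)}$, so that $T\pi_i/i\asymp_\alpha(m/i)^{\alpha+1}$. For $i\le m$, the $i$-th term lies between $c_\alpha i$ and $C_\alpha i(1+\log(m/i))$, and these terms sum to order $m^2$. For $i>m$, it is at most $C_\alpha m^{\alpha+1}i^{-\alpha}(1+\log(i/m))$, and these terms sum to $O_\alpha(m^2)$. □

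**Proposition 2.** Let $S=\{j:j>n/2\}$. For $n\ge n_0(\alpha)$, we have $\pi(S)\le1/8$. While the current row has total count at most $\beta n$, Laplacian smoothing gives $S$ probability at least $1/4$. By Pinsker's inequality, each such step costs at least $1/32$. Therefore
$$R_T(f_\beta,P)\ge\frac1{32}\sum_i\mathbb E\min\{a_i,\beta n\},\qquad a_i\sim{\rm Bin}(T,\pi_i).$$
If $i\le\min\{n,(T/n)^{1/\alpha}\}$, then $T\pi_i\ge n/\zeta(\alpha)\ge1$ for large $n_0$. By Lemma A.0.2(b), each such $i$ contributes at least $c_{\alpha,\beta}\,n$. □

### A.5 Proof of Proposition 3

Almost surely all entries of $P$ are positive, so every history has positive probability. Log loss is strictly proper. It therefore suffices to find one step $t$ at which $f_t^*$ is not a function of the current state and its row counts, since the strict inequality then holds for all $T\ge t$. Suppose there is no such step.

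*Two histories.* Consider histories that pass through $2,3,\dots,n$ in order and then move to 1. The history $h_r$ makes $r$ self-transitions at each of $2,\dots,n$. The history $h_r'$ makes all $(n-1)r$ of them at state 2. With $\Gamma(P)=\pi_2P_{23}\cdots P_{n-1,n}P_{n1}$, their likelihoods are
$$\Gamma(P)\prod_{l\ge2}P_{ll}^{\,r}\qquad\text{and}\qquad\Gamma(P)\,P_{22}^{(n-1)r}.$$
Append any number of ones to both histories. They still have the same length and the same counts in row 1, so $f^*$ gives the same probability to a further 1. Multiplying these probabilities shows that $\mathbb E[P_{11}^s\mid h_r]=\mathbb E[P_{11}^s\mid h_r']$ for all $s\ge1$. The two posterior laws of $P_{11}$ are therefore equal.

*Their posteriors differ.* Let $F:\mathcal C(\pi)\to[0,1]$ be continuous, and let $O$ be a relatively open set containing a point where $F=1$. Then
$$\mathbb E[\Gamma F^r\mathbf 1_O]\ge e^{-o(r)},\tag{6}$$
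because $O\cap\{F>1-v\}$ has positive prior mass for every $v>0$.

Let $E=\{P_{11}<1-\pi_3/(2\pi_1)\}$. On $E$, stationarity gives $\sum_{l\ge2}\pi_lP_{l1}>\pi_3/2$. Some $l\ge2$ then has $P_{l1}>\pi_3/2$, so $\prod_{l\ge2}P_{ll}\le1-\pi_3/2$. Applying (6) at the identity kernel to the normalizing constant gives
$$\mathbb P(E\mid h_r)\le(1-\pi_3/2)^re^{o(r)}.$$

Now take the kernel with $P_{31}=1$, $P_{13}=\pi_3/\pi_1$ and all remaining mass on the diagonal. It belongs to $\mathcal C(\pi)$, lies in $E$ and has $P_{22}=1$. By (6), $\mathbb P(E\mid h_r')\ge e^{-o(r)}$. For large $r$, this contradicts the equality of the two posterior laws. □

### A.6 Proof of Theorem 3: upper bound

Let $h$ be the binary entropy function, so that $h(p)\le p\log(e/p)$.

*Step 1 (entropy of the switches).* By the chain rule,
$$\sum_{t\le T}\delta_t=I(Z_2^{T+1};X_2^{T+1}\mid X_1)\le H(Z_2^{T+1})\le\log K+T\big(h(p)+p\log K\big).$$
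Hence $\delta\le p\log(eK/p)\le2p\log(K/p)$.

*Step 2 (revealing the switching times).* Let $S=(\mathbf 1\{Z_{t+1}\ne Z_t\})_{t\le T}$. Since $H(S)\le Th(p)$,
$$\sum_{t\le T}\delta_t\le Th(p)+\sum_{t\le T}I(Z_{t+1};X_{t+1}\mid X_1^t,S).\tag{7}$$
Put $x_i=\pi_i/p$. Let $M$ be the least $i$ with $1+i/\lceil x_i\rceil\ge K$, or $M=n+1$ if there is none. Put $\bar x=\sum_{i\ge M}x_i$. The ratio $i/\lceil x_i\rceil$ increases with $i$, so $\varphi_{i,K}(x_i)=x_i\log K$ for every $i\ge M$. Thus
$$\bar x\log K\le\Phi_K(1/p).\tag{8}$$
If $M=1$, then $\delta\le\log K=p\,\Phi_K(1/p)$ and we are done. Assume $M\ge2$.

*Step 3 (merging the rare states).* Let $\tilde X_{t+1}=\min\{X_{t+1},M\}$, and condition on values of $X_1^t$ and $S$. If $X_t\ge M$, the information at step $t$ is at most $\log K$. If $X_t<M$, it is at most the information between $Z_{t+1}$ and $\tilde X_{t+1}$, plus $\log K$ times the conditional probability that $X_{t+1}\ge M$. The terms with $\log K$ average to at most $2p\bar x\log K$ per step.

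The information between $Z_{t+1}$ and $\tilde X_{t+1}$ is at most the excess log loss, over the oracle, of any predictor of $\tilde X_{t+1}$ based on $(X_1^t,S)$. Use rank smoothing on $\{1,\dots,M\}$, applied to the pairs $(X_t,\tilde X_{t+1})$ with $X_t<M$ and restarted at each switch.

Given $Z$, every $X_t$ has law $\pi$. By Theorem 1(i) and Jensen's inequality, an interval of $s$ transitions without a switch costs at most $5F(ps)$ in expectation, where
$$F(v)=\sum_{i<M}\varphi_i(vx_i)+\varphi_M(v\bar x).$$
By (1) and monotonicity, $F(ps)\le(1+ps)F(1)$. The expected number of intervals is at most $1+pT$, and their lengths sum to $T$. Dividing (7) by $T$ and letting $T\to\infty$ gives
$$\delta\le h(p)+2p\bar x\log K+10pF(1).\tag{9}$$

*Step 4 (comparison with $\Phi_K$).* Fix $i<M$ and put $y_0=\lfloor i/(K-1)\rfloor$. By the definition of $M$, $y_0<x_i$. The integrands of $\varphi_i$ and $\varphi_{i,K}$ agree beyond $y_0$, and $\varphi_{i,K}(y_0)=y_0\log K$. If $y_0\ge1$, then $i/y_0\le2(K-1)$, so
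$$\varphi_i(y_0)=\log\binom{y_0+i}{y_0}\le y_0\log(2eK)\le4y_0\log K.$$
Hence $\varphi_i(x_i)\le4\varphi_{i,K}(x_i)$ for all $i<M$.

Beyond $x_{M-1}$, the slope of $\varphi_{M-1}$ is below $\log K$. Together with (1), this gives
$$\varphi_M(\bar x)\le2\varphi_{M-1}(\bar x)\le2\varphi_{M-1}(x_{M-1})+2\bar x\log K.$$
By (8), it follows that $F(1)\le14\,\Phi_K(1/p)$. Lemma A.0.1 gives $h(p)\le Cp\,\Phi_K(1/p)$. Substituting into (9) yields $\delta\le Cp\,\Phi_K(1/p)$. □

### A.7 Proof of Theorem 3: lower bound, and proof of Corollary 1

Let $A$ have diagonal entries $1-p$ and off-diagonal entries $p/(K-1)$. We use two different lists of strategies.

*Step 1 (the cost of the switching time).* Let $\Pi$ be the kernel whose rows all equal $\pi$. Take $\lceil K/2\rceil$ copies of $\Pi$ and $\lfloor K/2\rfloor$ copies of the lazy kernel $(1-p/2)\,\mathrm{Id}+(p/2)\Pi$. Conditioning on $Z_t$ can only lower $H(X_{t+1}\mid X_1^t)$, so
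$$\delta_t\ge I(Z_{t+1};X_{t+1}\mid X_t,Z_t).$$

The strategy $Z_t$ is lazy with probability at least $1/3$. Given this and $X_t=i$, the next strategy is $\Pi$ with probability between $p/2$ and $p$. The law of $X_{t+1}$ is then $(1-v)e_i+v\pi$, where $e_i$ is the point mass at $i$ and $0<v\le3p/2\le3/4$. Using $a\log(a/b)\ge a-b$ for the $i$-th term,
$$D_{\rm KL}\big(\pi\,\|\,(1-v)e_i+v\pi\big)\ge(1-\pi_i)\Big(\log\frac1v-1+v\Big)\ge c\,\varepsilon\log\frac1p.$$
The conditional information is at least $p/2$ times this divergence. Therefore
$$\Delta(\pi,K,p)\ge c\,\varepsilon\,p\log(1/p).\tag{10}$$

*Step 2 (the cost of the new strategy).* Put $T=\lceil1/(4p)\rceil$. Take the $K$ kernels of Lemma A.2.3(b) and embed them by Lemma A.2.1. Let $X'$ be the stationary chain that uses one uniformly chosen strategy $Z'$ throughout.

The switching chain can be generated by redrawing the strategy uniformly with probability $\gamma=pK/(K-1)\in[p,2p]$ at each step. Let $t\ge T$, and reveal the times of the redraws. This can only lower the first entropy in $\delta_t$, and it leaves the second unchanged.

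For $1\le s\le T$, the latest redraw up to time $t+1$ is that of $Z_{t+2-s}$ with probability $\gamma(1-\gamma)^{s-1}\ge p/2$. On this event, the new strategy is uniform and independent of $X_1^{t+1-s}$, and $X_{t+1-s}\sim\pi$. The conditional information at step $t$ is then $I(Z';X'_{s+1}\mid X'_1,\dots,X'_s)$. Summing over $s$ and using Lemma A.2.1,
$$\delta\ge\frac p2\,I(Z';X'_1,\dots,X'_{T+1})\ge\frac{\varepsilon p}{6e}\,I(Z';Y_1^{T+1}).$$
We have $1+T\le1/p$, and (1) gives $\Phi_K(T)\ge\Phi_K(1/p)/4$. Lemma A.2.3(b) now yields
$$\min\{\log K,\Phi_K(1/p)\}\le C_\varepsilon\,\frac{\Delta(\pi,K,p)}p+C\log\frac1p.\tag{11}$$

*Step 3 (combination).* Note that
$$\min\{\log(K/p),\Phi_K(1/p)\}\le\min\{\log K,\Phi_K(1/p)\}+\log(1/p).$$
By (10) and (11), the right side is at most $C_\varepsilon\Delta(\pi,K,p)/p$. This completes the proof of Theorem 3. □

**Corollary 1.** For every $K$, the minimum in Theorem 3 is at most $\Phi(1/p)$, with equality when $K$ is large enough. Part (i) then follows from Theorem 2(ii) and (1). In part (ii), the condition on $n$ forces $n\ge2$, so (B1) holds with $\varepsilon=2^{-\alpha}/\zeta(\alpha)$. Substitute the last line of Proposition 1, with $T=1/p$, into Theorem 3. □
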